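# Minimaxity and Non-minimaxity of the Generalized Bayes Estimator of Sets of Linear Combinations of Positive Normal Means with a Common Unknown Variance

Claude

*Autonomous unpublished manuscript*

We consider estimating $\theta=A^t\mu$ under scaled quadratic loss, where $\mu$ consists of $k\ge2$ positive normal means and the common variance is estimated with $m$ degrees of freedom. If the variance is known, the uniform prior generalized Bayes estimator is minimax exactly when $(q_{ij})=AA^t$ has no positive off-diagonal element. We show that this criterion fails for the generalized Bayes estimator against the truncated invariant prior. For every $m\ge1$ there is a constant $\rho_m>0$ such that minimaxity requires $2q_{ij}+\rho_m(q_{ii}+q_{jj})\le0$ for all $i\ne j$. In particular, the estimator is never minimax for $\mu$ itself or for a single mean. Once $m$ exceeds an absolute constant, which we do not compute, the condition is also sufficient, for all $k$ and $A$. For such $m$, minimaxity holds for some $A\neq0$ if and only if $k\le1+1/\rho_m$, a bound which is asymptotically about $2.30\,m$.

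*Key words and phrases:* Decision theory, generalized Bayes, linear combination, minimaxity, quadratic loss, restricted parameter, risk matrix, unknown variance.

## 1 Introduction

Truncating an invariant prior is a standard way to use a restriction on a parameter. Katz (1961) and Farrell (1964) showed that it gives a minimax estimator of a positive location parameter. Hartigan (2004) showed that it improves on the unbiased estimator of a normal mean vector in any convex set when the variance is known. Kubokawa (2004) proved minimaxity for one positive normal mean with unknown variance. See Marchand and Strawderman (2004) and van Eeden (2006) for reviews.

Linear combinations of several restricted means are more delicate, because biases accumulate. This was studied for the maximum likelihood estimator by Shinozaki and Chang (1999), for the generalized Bayes estimator by Kubokawa (2010) and Kubokawa and Strawderman (2011), and recently for projection estimators by Freyberger and Kappenberg (2026).

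Let $X$ and $S$ be independent, with
$$X\sim\mathcal N_k(\mu,\sigma^2I),\qquad S\sim\sigma^2\chi^2_m,\qquad \mu_1,\dots,\mu_k>0,\quad\sigma>0 .$$
For a $k\times\ell$ matrix $A$, we estimate $\theta=A^t\mu$ under the loss $\|\hat\theta-\theta\|^2/\sigma^2$. Put $Q=(q_{ij})=AA^t$. The minimax risk is $\operatorname{tr}Q$, the risk of $A^tX$ (Kubokawa and Strawderman 2011, Proposition 4.4). For known $\sigma$, these authors proved that the uniform prior generalized Bayes estimator is minimax if and only if
$$\textbf{(SC2)}:\qquad q_{ij}\le0\quad\text{for all } i\ne j .$$

For unknown $\sigma$, their Proposition 4.7(1) gives the same criterion for the estimator which applies the rule of Kubokawa (2004) to each pair $(X_i,S)$. That estimator is described there as generalized Bayes against $\mathrm d\mu\,\mathrm d\sigma^2/\sigma^2$ on the restricted space. The description is correct for $k=1$ only. Under the restriction every $X_j$ carries information about $\sigma$, since a negative observation suggests a large variance. Hence the generalized Bayes estimator of $\mu_i$ depends on all the observations. Their proposition stands for the coordinatewise estimator, but it leaves a question which does not seem to have been asked: *for which $A$ is the generalized Bayes estimator $\hat\theta^{GB}$ against this prior minimax?*

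The answer involves a constant $\rho_m$, defined in (2.10), and the condition
$$\textbf{(NC)}:\qquad 2q_{ij}+\rho_m(q_{ii}+q_{jj})\le0\quad\text{for all } i\ne j .$$
We prove the following for $k\ge2$.

(I) For every $m\ge1$, we have $\rho_m>0$, and (NC) is necessary for minimaxity of $\hat\theta^{GB}$.

(II) There is an absolute constant $m_0$ such that, for $m\ge m_0$ and all $k$, $\ell$ and $A$, (NC) is also sufficient.

(III) As $m\to\infty$, $m\rho_m$ tends to an explicit constant $c_*\approx0.435$.

By (I), Hartigan's theorem does not carry over to the truncated invariant prior, even for a quadrant in the plane. Moreover, if $k>1+1/\rho_m$, there is no nonzero $A$ for which $\hat\theta^{GB}$ is minimax. The mechanism is related to a finding of Maruyama and Iwasaki (2005): Katz's estimator loses minimaxity when it is computed with too large a variance. Here the other means inflate the posterior variance when they are near zero.

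The main work is in (II). The sufficiency proofs in Kubokawa and Strawderman (2011) rely on the coordinatewise form of the estimators. We use instead an inequality between the diagonal and off-diagonal elements of the risk matrix.

Section 2 derives the estimator, proves (I) and gives examples. Section 3 studies the risk matrix and proves (III), and Section 4 proves (II). Three lemmas on the posterior distribution are proved in the appendix.

## 2 A Necessary Condition for Minimaxity

### 2.1 The generalized Bayes estimator

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $r=\varphi/\Phi$ and $y_\pm=\max(\pm y,0)$. Katz's estimator $\kappa(y)=y+r(y)$ is the mean of $\mathcal N(y,1)$ conditioned to be positive. We have $r'=-r\kappa$, and by Sampford (1953), $-1<r'<0$ and $r$ is convex. It follows that
$$y_-\le r(y)\le y_-+1,\qquad yr(y)\le1,\qquad 0<r(y)-yr'(y)\le r(0)<1. \tag{2.1}$$
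For the positivity when $y<0$, note that $r-yr'=\kappa-y\kappa'$. Thus $g(\eta,x)=r(\eta x)/\eta$ satisfies
$$-\eta^{-2}\le\partial_\eta g(\eta,x)<0\qquad(\eta>0). \tag{2.2}$$

Put $\eta=1/\sigma$. Multiplying the posterior by the factor $\eta^2$ from the loss and integrating out $\mu$ gives the probability density
$$w(\eta)\propto\eta^{m+1}e^{-s\eta^2/2}\prod_{l=1}^k\Phi(\eta x_l),\qquad\eta>0. \tag{2.3}$$
We write $\langle\cdot\rangle$, $\operatorname{Var}_w$ and $\operatorname{Cov}_w$ for moments under $w$, and set $r_i=r(\eta x_i)$ and $g_i=g(\eta,x_i)$. Then $\hat\theta^{GB}=A^t\delta$, where
$$\delta_i=x_i+\gamma_i,\qquad\gamma_i=\langle g_i\rangle . \tag{2.4}$$
Setting $x_l=0$ has the same effect on $w$ as deleting the $l$-th coordinate.

Let $p_i=\langle\eta r_i\rangle$ and $\partial_i=\partial/\partial x_i$. Differentiating (2.4), we get for $j\ne i$
$$\partial_i\gamma_i=-p_i\delta_i,\qquad \partial_j\gamma_i=\langle r_ir_j\rangle-\gamma_ip_j,\qquad 2\partial_s\gamma_i=\langle\eta^2\rangle\gamma_i-p_i\ge0 . \tag{2.5}$$
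The last quantity is $-\operatorname{Cov}_w(g_i,\eta^2)$, so its sign follows from (2.2). Integrating $(\eta\psi w)'$ gives
$$\langle\eta\psi'\rangle=\Big\langle\psi\Big\{s\eta^2-m-2-\sum_l\eta x_lr_l\Big\}\Big\rangle \tag{2.6}$$
whenever the terms are integrable and $\eta\psi w$ vanishes at $0$ and $\infty$. The choices $\psi=1$ and $\psi=g_i$, with (2.1), yield
$$s\langle\eta^2\rangle\le m+k+2,\qquad (s+x_i^2)p_i=(m+1)\gamma_i+\sum_{j\ne i}x_j\langle r_ir_j\rangle\le(m+k)\gamma_i . \tag{2.7}$$

The posterior scale of $\sigma$ is described by $U=\{(s+\sum_lx_{l-}^2)/m\}^{1/2}$.

**Lemma 2.1** *Let $k\le Km$, and assume that $|p|\le2$ or $m\ge2|p|$. Then $cU^{-p}\le\langle\eta^p\rangle\le CU^{-p}$, where $c,C>0$ depend only on $K$ and $p$.*

The proof is in the appendix. Together with (2.1), the lemma gives
$$0<\gamma_i\le x_{i-}+CU,\qquad 0<\delta_i\le x_{i+}+CU . \tag{2.8}$$

### 2.2 Necessity of the condition (NC)

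By scale equivariance we may take $\sigma=1$. Put $Z=X-\mu$, so that $X_{l-}\le|Z_l|$. The risk is continuous in $\mu$ by (2.8), so we allow $\mu_i=0$. In terms of the risk matrix $M_{ij}=E[(\delta_i-\mu_i)(\delta_j-\mu_j)]$, minimaxity means that
$$\Delta(\mu)=\sum_iq_{ii}(M_{ii}-1)+2\sum_{i<j}q_{ij}M_{ij}\le0\quad\text{for all }\mu\in[0,\infty)^k. \tag{2.9}$$
In the problem with $k=2$ and $\mu=0$, define
$$\alpha_m=E[\delta_1^2],\qquad\beta_m=E[\delta_1\delta_2]>0,\qquad\rho_m=\frac{\alpha_m-1}{\beta_m}. \tag{2.10}$$

**Proposition 2.1** *For every $m\ge1$, $\rho_m>0$. If $k\ge2$ and $\hat\theta^{GB}$ is minimax, then* (NC) *holds.*

**Proof.** Let $\delta^\circ=X_1+\gamma^\circ$ be the estimator for $k=1$. We first verify the known fact that $E[(\delta^\circ)^2]=1$ at $\mu_1=0$ (Kubokawa 2004). By (2.5) and (2.7),
$$h=-\partial_1\gamma^\circ=(m+1)\gamma^\circ\delta^\circ/(S+X_1^2).$$
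This statistic is bounded and scale invariant, hence independent of $S+X_1^2\sim\chi^2_{m+1}$. Thus $E[\gamma^\circ\delta^\circ]=E[h]=-E[X_1\gamma^\circ]$, the last step by Stein's identity. The fact follows from $(\delta^\circ)^2=X_1^2+X_1\gamma^\circ+\gamma^\circ\delta^\circ$.

Now let $k=2$ and $\mu=0$. Fix $x_1$, $s$ and $y>0$, and let $\delta_\pm$ be the values of $\delta_1$ at $x_2=\pm y$. Since $\Phi(\eta y)+\Phi(-\eta y)=1$,
$$\delta^\circ=\lambda\delta_++(1-\lambda)\delta_-,$$
where $\lambda>1/2$ is the mean of $\Phi(\eta y)$ under the density (2.3) for $k=1$. The ratio $\Phi(\eta y)/\Phi(-\eta y)$ is strictly increasing in $\eta$, so $\delta_+<\delta_-$ by (2.2). Hence $(\delta_++\delta_-)/2>\delta^\circ>0$. The two signs of $X_2$ are equally likely, and Jensen's inequality gives $\alpha_m>E[(\delta^\circ)^2]=1$.

For the second assertion we pass to a corner of the parameter space, as in Kubokawa (2010). Put $\mu_i=\mu_j=0$ and let the other means tend to infinity. For fixed $(Z,S)$, we have $\gamma_l\to0$ for $l\ne i,j$, and $(\delta_i,\delta_j)$ tends to the estimator based on $(X_i,X_j,S)$. By (2.8) and dominated convergence,
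$$\Delta(\mu)\to(\alpha_m-1)(q_{ii}+q_{jj})+2\beta_mq_{ij}.$$
Minimaxity forces this limit to be nonpositive, which is (NC). ■

**Proposition 2.2** *Let $m\ge1$, $k\ge2$ and $A\ne0$. If* (NC) *holds, then $q_{ij}<0$ for all $i\neq j$, $\ell\ge k-1$, and $k\le1+1/\rho_m$.*

**Proof.** If $q_{jj}=0$, then $q_{ij}=0$ for all $i$, and (NC) gives $Q=0$. So all diagonal elements are positive, and all off-diagonal elements are negative. By the Perron–Frobenius theorem the smallest eigenvalue of $Q$ is simple, whence $\ell\ge\operatorname{rank}Q\ge k-1$. Summing (NC) over $i<j$ gives $0\le\mathbf 1^tQ\mathbf 1\le\{1-(k-1)\rho_m\}\operatorname{tr}Q$. ■

### 2.3 Examples

The statements for $m\ge m_0$ below use Proposition 4.2.

**Example 2.1 (The means themselves)** Let $k\ge2$. The vector $\mu$, any subvector of it and any orthogonal transformation of it all satisfy (SC2). In each case $Q$ is diagonal, so $\hat\theta^{GB}$ is not minimax for any $m$.

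**Example 2.2 (One linear combination)** For $k=2$ and $\theta=\mu_1-a\mu_2$, (SC2) is $a\ge0$. Condition (NC) is $2a\ge\rho_m(1+a^2)$, and for $m\ge m_0$ it characterizes minimaxity. If a third positive mean is observed, the generalized Bayes estimator of $\mu_1-a\mu_2$ is not minimax for any $a$ or $m$.

**Example 2.3 (All contrasts)** For the deviations $\mu_i-\bar\mu$, $i=1,\dots,k$, we have $Q=I-\mathbf 1\mathbf 1^t/k$, and (NC) reads $k\le1+1/\rho_m$. Hence, for $m\ge m_0$, minimaxity holds for some $A\ne0$ if and only if $k\le1+1/\rho_m$.

## 3 Properties of the Risk Matrix

In Sections 3 and 4, $K$ is fixed, $k\le Km$, and $m$ is larger than a constant depending on $K$. The letters $c,C$ denote positive constants which depend only on $K$ unless otherwise stated. Since
$$S/m\le U^2\le(S+\|Z\|^2)/m,$$
each moment of $U$ and $1/U$ is bounded for large $m$, uniformly in $k$ and $\mu$. With Lemma 2.1, this justifies our uses of the identities of Stein (1981) and Efron and Morris (1976),
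$$E[Z_if]=E[\partial_if],\qquad E[Sf]=E[mf+2S\partial_sf]. \tag{3.1}$$

### 3.1 Off-diagonal and diagonal elements

**Lemma 3.1** *For $i\ne j$,*
$$M_{ij}\ge\frac{m-2}{3m+2k+2}\,E[\gamma_i\gamma_j]>0 .$$

**Proof.** Put $v=\gamma_i\gamma_j$, $P=\langle\eta^2\rangle$ and $a_i=2\partial_s\gamma_i=P\gamma_i-p_i\ge0$. By (2.5) and (3.1),
$$M_{ij}=E[v+2\langle r_ir_j\rangle-\gamma_ip_j-\gamma_jp_i].$$
Both $g_i$ and $g_j$ decrease in $\eta$, so they are positively correlated under $\eta^2w/P$. This means that $\langle r_ir_j\rangle\ge p_ip_j/P$. Also,
$$2p_ip_j/P-\gamma_ip_j-\gamma_jp_i=-\gamma_ia_j-\gamma_ja_i+2a_ia_j/P\ge-2\partial_sv .$$
Applying (3.1) to $f=v/S$, we get
$$M_{ij}\ge E[v-2\partial_sv]=(m-2)E[v/S].$$
By (2.7), $2\partial_sv\le2Pv\le2(m+k+2)v/s$. The last equality therefore also gives $E[v]\le(3m+2k+2)E[v/S]$. ■

The next proof starts from Hartigan's (2004) device of applying Stein's identity to only half of the cross term.

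**Lemma 3.2** *We have*
$$(m+1)(M_{11}-1)=-\mu_1E[(2m+2-S)\gamma_1]-\sum_{j\ge2}E\big[X_j\gamma_1\{\langle r_1r_j\rangle+X_1p_j\}\big]. \tag{3.2}$$

**Proof.** Put $h=-\partial_1\gamma_1=p_1\delta_1$ and $D=\sum_{j\ge2}x_j\partial_j\gamma_1$. Since $E[Z_1\gamma_1]=-E[h]$,
$$M_{11}-1=E[\gamma_1\delta_1-h]-\mu_1E[\gamma_1].$$
By (2.7),
$$(m+1)\gamma_1\delta_1=(s+x_1^2)h-\delta_1\sum_{j\ge2}x_j\langle r_1r_j\rangle .$$
As $\gamma_1$ is homogeneous of degree one in $(x,\sqrt s)$, we have $2s\partial_s\gamma_1=\gamma_1+x_1h-D$. Hence (3.1) gives
$$E[Sh]=-E[SZ_1\gamma_1]=(m+1)E[h]-E[Z_1X_1h]+E[Z_1D].$$
Combining the three displays, we obtain
$$(m+1)(M_{11}-1)=E\Big[X_1D-\delta_1\sum_{j\ge2}X_j\langle r_1r_j\rangle\Big]-\mu_1E[(m+1)\gamma_1-X_1h+D].$$
By (2.5), the first term is the last term of (3.2). The second expectation equals $E[(m+2)\gamma_1-2S\partial_s\gamma_1]$, which is $E[(2m+2-S)\gamma_1]$ by (3.1). ■

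### 3.2 Large degrees of freedom

For large $m$ the density $w$ is nearly a point mass, though not necessarily at the true value $\eta=1$. We therefore consider the estimator $Y+g(\eta,Y)$ of $t\ge0$, where $Y\sim\mathcal N(t,1)$ and $\eta$ is fixed. This is the family of Maruyama and Iwasaki (2005). Let $R_\eta(t)$ be its risk. Writing $g=g(\eta,Y)$, put
$$B_\eta(t)=E_t[g],\qquad d_\eta(t)=-E_t[Yg],\qquad u(\eta)=d_\eta(0)/B_\eta(0).$$
Both $B_\eta$ and $d_\eta$ extend continuously to $[0,\infty]$ with value $0$ at $\infty$. Since $-\partial_xg=\eta^2g(x+g)$, Stein's identity gives
$$\eta^2E_t[g(Y+g)]=d_\eta(t)+tB_\eta(t). \tag{3.3}$$
In particular $u>0$ and $E_0[g^2]=(1+\eta^{-2})d_\eta(0)$. Also $R_\eta(t)-1=E_t[g^2]-2\{d_\eta(t)+tB_\eta(t)\}$. Eliminating $d_\eta(t)$ by (3.3), we get
$$(1+\eta^2)\{R_\eta(t)-1\}=(1-\eta^2)E_t[g^2]-2\eta^2tB_\eta(t). \tag{3.4}$$

**Lemma 3.3** *The ratios $d_\eta(t)/B_\eta(t)$ and $E_t[g^2]/B_\eta(t)$ have negative derivatives in $t$, and $u'(\eta)>0$.*

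**Proof.** The ratios are the means of the decreasing functions $-y$ and $g(\eta,y)$ under the density proportional to $r(\eta y)\varphi(y-t)$. Their derivatives in $t$ are the covariances of these functions with $y$, which are negative.

Likewise, $u'(\eta)$ is the covariance of $y$ and $y\kappa(\eta y)$ under this density with $t=0$. The function $1+y\kappa(y)$ is the second moment of $\mathcal N(y,1)$ conditioned to be positive, so it is strictly increasing. Hence $u'(\eta)>0$. ■

Consider a sequence of problems with $m\to\infty$ and $k\le Km$. Assume that the measures which put mass $1/m$ at each $\mu_j$ converge weakly on $[0,\infty]$ to a measure $\nu$. This always holds along a subsequence.

Call $f$ *regular* if it is a fixed $C^1$ function of $\eta$ and of at most three coordinates of $X$ with bounded means, and if $f$ and $f'=\partial_\eta f$ are bounded by a polynomial in $\eta$, $1/\eta$ and the absolute values of these coordinates.

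**Lemma 3.4** (1) *The equation*
$$\eta^{-2}-1=\int d_\eta\,\mathrm d\nu \tag{3.5}$$
*has a unique positive root $\eta_*$. In every $L^p$, $p<\infty$, we have $\max_i|\gamma_i-g(\eta_*,X_i)|\to0$, and $\langle f\rangle-f(\eta_*)\to0$ for regular $f$.*

(2) *If $k/m\to0$, then $\eta_*=1$, and for regular $f$ and $\psi$,*
$$m\operatorname{Cov}_w(f,\psi)-\tfrac12f'(1)\psi'(1)\to0\quad\text{in every }L^p,\ p<\infty .$$

*Both parts remain true if one coordinate $X_l$ with bounded mean is replaced by $\zeta X_l$, $0\le\zeta\le1$.*

The proof is in the appendix. Since the sequence is arbitrary, the limits for $k/m\to0$ are uniform over bounded means, over $\zeta$ and over the choice of coordinates.

For $k=2$ and $\mu=0$, Lemma 3.4 with (3.2) and (3.3) gives $(m+1)(\alpha_m-1)\to d_1(0)^2$ and $\beta_m\to B_1(0)^2$. This proves the following.

**Proposition 3.1** *As $m\to\infty$,*
$$m\rho_m\to c_*=u(1)^2=\left(\frac{\int z\,\varphi(z)^2/\Phi(z)\,\mathrm dz}{\int\varphi(z)^2/\Phi(z)\,\mathrm dz}\right)^2>0 .$$

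Numerically, $d_1(0)\approx0.5956$ and $B_1(0)\approx0.9032$, so that $c_*\approx0.435$ and $1/c_*\approx2.30$. These values are not used in the proofs.

**Remark 3.1** The failure of minimaxity in Example 2.1 need not vanish as $m\to\infty$. Let $A=I$, $\mu=0$ and $k/m\to\tau\in(0,\infty)$. By (3.4) and (3.5), the ratio of the risk to the minimax risk tends to $R_{\eta_*}(0)=1+\tau d_{\eta_*}(0)^2>1$.

## 4 Sufficiency of the Necessary Condition (NC)

### 4.1 An inequality for the rows of the risk matrix

**Proposition 4.1** *For each $K$ there is an $m_1$ such that, if $m\ge m_1$ and $k\le Km$, then*
$$M_{ii}-1\le\rho_m\sum_{j\ne i}M_{ij}\qquad\text{for all } i\text{ and all }\mu\in[0,\infty)^k. \tag{4.1}$$

By (2.10), equality holds for $k=2$ and $\mu=0$. The main result follows from this inequality.

**Proposition 4.2** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, $k\ge2$ and every $k\times\ell$ matrix $A$, the estimator $\hat\theta^{GB}$ is minimax if and only if* (NC) *holds.*

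**Proof.** Necessity is Proposition 2.1. Assume (NC) and $A\ne0$. By Propositions 2.2 and 3.1, $k\le Km$ with $K=2/c_*$ when $m$ is large. Then (2.9), (4.1) and Lemma 3.1 give
$$\Delta(\mu)\le\sum_{i<j}\{2q_{ij}+\rho_m(q_{ii}+q_{jj})\}M_{ij}\le0. \qquad ■$$

By symmetry, Proposition 4.1 amounts to $V\le0$, where
$$V=M_{11}-1-\rho_m\sum_{j\ge2}M_{1j}.$$
We first show that a violation requires $\mu_1$ to be small and most other means to be large. We then prove the inequality with the large means deleted, and finally restore them.

### 4.2 Location of possible violations

**Lemma 4.1** *There is a $T$, depending only on $K$, such that $M_{11}\le1$ whenever $\mu_1\ge T$ and $m$ is large.*

**Proof.** Write $t=\mu_1$, $x=x_1$, $\gamma=\gamma_1$ and $h=p_1\delta_1$, so that $M_{11}-1=E[\gamma^2-2h]$. Let $U_1^2=(s+\sum_{j\ge2}x_{j-}^2)/m$. The density $g_1w/\gamma$ has the form (2.3) with $(m,k,s)$ replaced by $(m-1,k-1,s+x^2)$. Lemma 2.1 therefore gives
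$$\frac{c\,\delta_1}{U_1^2+x^2/m}\le\frac h\gamma\le\frac{C\,\delta_1}{U_1^2+x^2/m}. \tag{4.2}$$

The event $G=\{U_1\le t^{1/4}\}$ is independent of $X_1$. Let $\chi(x)$ equal $1$ for $x\le t/2$ and $0$ for $x\ge t$, and be linear in between. For large $t$ and $m$, we claim that on $G$
$$\gamma^2\le\tfrac54\gamma\{(t-x)\chi+\chi'\}+\tfrac14h . \tag{4.3}$$

If $x<t/2$, then (2.8) gives
$$\gamma\le(1+Cm^{-1/2})x_-+Ct^{1/4}\le\tfrac54(t-x),$$
which is enough. If $x>t/2$, the bound $r(y)\le Cy^{-2}$ for $y>0$ gives $\gamma\le CU_1^3/x^2\le1/x$. Further, $|\chi'|\le2/x$, while (4.2) gives $h/\gamma\ge c\min(t^{3/2},m)/x\ge16/x$. This proves (4.3).

By Stein's identity, $\gamma\{(t-X_1)\chi+\chi'\}$ and $\chi h$ have the same expectation on $G$. Hence $E[\gamma^2;G]\le\frac32E[h]$.

Next, $mU_1^2$ is stochastically at most $\chi^2_{m+k}$, so $P(G^c)\le2^{(m+k)/2}e^{-m\sqrt t/4}$. As $E[\gamma^4]\le C$, we get $E[\gamma^2;G^c]\le Ce^{-m\sqrt t/10}$ for large $t$.

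It remains to bound $E[h]$ from below. The event $\{1/2\le U_1\le C\}$ has probability at least $1/2$. On it, $\gamma\ge c$ at $x=0$, and (4.2) gives
$$-\partial_1\log\gamma=h/\gamma\le Cm/(1+x)\qquad(x\ge0).$$
Thus $\gamma\ge c(2+t)^{-Cm}$ and $h\ge c\gamma/t$ for $t\le x\le t+1$. It follows that $E[h]\ge t^{-Cm}$ with a larger $C$. So $E[\gamma^2;G^c]\le\frac12E[h]$ for $t\ge T$, with $T$ independent of $m$. ■

**Lemma 4.2** *Suppose that $V>0$ along a sequence with $m\to\infty$ and $k\le Km$. Then, along a subsequence, $\mu_1\to0$, $\eta_*=1$, and $\#\{j:\mu_j\le L\}=o(m)$ for every fixed $L$.*

**Proof.** By Lemmas 3.1 and 4.1, $\mu_1$ is bounded. Pass to a subsequence on which $\mu_1\to t$ and $\nu$ exists. Write $\eta=\eta_*$ and $b=\int B_\eta\,\mathrm d\nu$. By Lemma 3.4, $M_{11}\to R_\eta(t)$, and $M_{1j}=B_\eta(t)B_\eta(\mu_j)+o(1)$ uniformly in $j\geq2$. Hence
$$0\le\lim V=R_\eta(t)-1-c_*B_\eta(t)\,b . \tag{4.4}$$

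Suppose that $\eta<1$. Lemma 3.3 and (3.5) give $0<\eta^{-2}-1\le u(\eta)b$. The same lemma gives $E_t[g^2]\le(1+\eta^{-2})u(\eta)B_\eta(t)$. By (3.4),
$$R_\eta(t)-1\le(\eta^{-2}-1)u(\eta)B_\eta(t)\le u(\eta)^2B_\eta(t)\,b<c_*B_\eta(t)\,b,$$
which contradicts (4.4).

So $\eta\ge1$. Then (3.4) and (4.4) force $\eta=1$, $t=0$ and $b=0$. The last equality means that $\nu([0,\infty))=0$. ■

### 4.3 Case of bounded means

**Lemma 4.3** *Fix $L$, and consider a sequence with $m\to\infty$, $k=n+1=o(m)$, $n\ge0$, $\mu_1\to0$ and $\mu_j\le L$ for all $j$. There is a $c_L>0$ such that eventually*
$$V\le-c_L\{\mu_1+n(n-1)/m^2\}.$$

**Proof.** In this proof constants may depend on $L$. By Lemma 3.2,
$$(m+1)V=-\mu_1E[(2m+2-S)\gamma_1]+\sum_{j\ge2}\Xi_j, \tag{4.5}$$
where $\Xi_j=E[\xi_j]$ and
$$\xi_j=-X_j\gamma_1\{\langle r_1r_j\rangle+X_1p_j\}-(m+1)\rho_m(\delta_1-\mu_1)(\delta_j-\mu_j).$$
The first expectation in (4.5) is $m\{B_1(0)+o(1)\}$.

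The variable $\xi_j$ is a polynomial in $X_1$, $X_j$, $\mu_1$, $\mu_j$ and the $w$-averages of the regular functions $g_1$, $g_j$, $r_1r_j$ and $\eta r_j$. Replace $w$ by the point mass at $\eta$, and $(m+1)\rho_m$ by $c_*$. By (3.3), the expectation of $\xi_j$ then becomes
$$\Xi(\eta;\mu_1,\mu_j)=d_\eta(\mu_j)\{d_\eta(\mu_1)+\mu_1B_\eta(\mu_1)\}-c_*B_\eta(\mu_1)B_\eta(\mu_j).$$
By Lemma 3.4, $\Xi_j-\Xi(1;\mu_1,\mu_j)\to0$ uniformly in $j$ and in bounded means. The same holds for the derivatives in $\mu_1$ and $\mu_j$, because differentiating the normal density only inserts a factor $Z_1$ or $Z_j$.

We have
$$\Xi(1;0,t)=d_1(0)B_1(t)\Big\{\frac{d_1(t)}{B_1(t)}-u(1)\Big\},\qquad \Xi(\eta;0,0)=B_\eta(0)^2\{u(\eta)^2-u(1)^2\}.$$
By Lemma 3.3, the first function is negative for $t>0$ and has a negative derivative at $t=0$. The second has a positive derivative at $\eta=1$, which we denote by $\Xi'$.

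Choose $\varepsilon>0$ such that $\partial_t\Xi(1;0,t)<0$ and $d_1(t)>0$ on $[0,\varepsilon]$. Let $n_0$ be the number of $j\ge2$ with $\mu_j<\varepsilon$, and put $n_1=n-n_0$. The uniform convergence shows that eventually
$$\Xi_j\le-c\quad\text{if }\mu_j\ge\varepsilon,\qquad\quad \Xi_j\le C\mu_1+\Xi_j^0\quad\text{if }\mu_j<\varepsilon, \tag{4.6}$$
where $\Xi^0_j$ is the value of $\Xi_j$ at $\mu_1=\mu_j=0$, the other means being unchanged.

To evaluate $\Xi_j^0$, start from the problem which contains only coordinates $1$ and $j$. There $\Xi_j^0=(m+1)(\alpha_m-1-\rho_m\beta_m)=0$ exactly. Now insert the other coordinates one at a time. Since deleting coordinate $l$ is the same as setting $x_l=0$, inserting it changes $\Xi_j^0$ by
$$E\int_0^1X_l\,(\partial_l\xi_j)\big|_{x_l=\zeta X_l}\,\mathrm d\zeta .$$
For each of the four regular functions $f$ above, $\partial_l\langle f\rangle=\operatorname{Cov}_w(f,\eta r_l)$. By Lemma 3.4(2),
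$$m\,\partial_l\langle f\rangle=\tfrac12f'(1)\{r(x_l)+x_lr'(x_l)\}+o(1)\quad\text{in every }L^p .$$
The expression in braces is the derivative of $x_lr(x_l)$. By the chain rule and the independence of $X_l$ and $(X_1,X_j)$, the change is therefore
$$\frac{\Xi'\,E[X_lr(X_l)]+o(1)}{2m}=\frac{-\Xi'\,d_1(\mu_l)+o(1)}{2m},$$
uniformly over all insertions. This is at most $-c/m$ if $\mu_l<\varepsilon$, and at most $C/m$ otherwise. Hence, for $\mu_j<\varepsilon$,
$$\Xi_j^0\le\{-c(n_0-1)+Cn_1\}/m .$$

Substitute this and (4.6) in (4.5). Since $n_0=o(m)$, the positive terms $Cn_0\mu_1$ and $Cn_0n_1/m$ are absorbed, and eventually
$$(m+1)V\le-c\{m\mu_1+n_1+n_0(n_0-1)/m\}.$$
The lemma follows because $n(n-1)\le n_0(n_0-1)+2nn_1$. ■

### 4.4 Proof of Proposition 4.1

For $I\subset\{1,\dots,k\}$, a superscript $I$ refers to the problem in which only $S$ and $(X_i)_{i\in I}$ are observed. The following bound is proved in the appendix. Its averages are taken in the full problem.

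**Lemma 4.4** *For $i\in I$,*
$$-\frac1{m+1}\sum_{l\notin I}x_{l+}\langle r_l\rangle\le\delta_i-\delta_i^I\le\frac1{m+1}\sum_{l\notin I}x_{l-}\langle r_l\rangle .$$

Suppose that Proposition 4.1 is false. Then $V>0$ along a sequence with the properties in Lemma 4.2, and we may assume that $\mu_1\le1$. For a constant $L\ge1$ to be chosen, put
$$I=\{j:\mu_j\le L\},\qquad n=|I|-1=o(m),\qquad N_l=E[\gamma_1\gamma_l],\qquad N=\sum_{l\notin I}N_l .$$
Constants which depend on $L$ are written $C_L$. We have
$$V-V^I=(M_{11}-M^I_{11})-\rho_m\sum_{l\notin I}M_{1l}-\rho_m\sum_{j\in I,\,j\ne1}(M_{1j}-M^I_{1j}). \tag{4.7}$$

**[1] Two bounds in terms of $N_l$.** Let $l\notin I$ and $j\in I$, and put $W_j=1+U+X_{1+}+X_{j+}$.

On the event $\{X_1\le0,\ 1\le X_l\le2,\ 1/2\le U\le C\}$, Lemma 2.1 and Markov's inequality show that $w$ gives mass at least $1/2$ to a fixed bounded interval. Hence $\gamma_1\gamma_l\ge c$ there, and
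$$N_l\ge c\exp(\mu_l-\mu_l^2/2).$$
On the negative half-line, the density of $X_l$ is at most $e^{-\mu_l^2/2}\varphi$, and $\langle r_l\rangle\le1+Cx_{l-}/U$. It follows that
$$E[W_1X_{l-}\langle r_l\rangle]\le Ce^{-L}N_l,\qquad E[W_jX_{l-}\langle r_l\rangle]\le C_LN_l . \tag{4.8}$$

We also claim that
$$E[W_j\gamma_l]\le C_LN_l . \tag{4.9}$$
Let $F$ be $\gamma_l$ or $U\gamma_l$, and let $i\in I$. The factor $\Phi(\eta x_i)$ increases in $\eta$ when $x_i>0$ and decreases when $x_i<0$. By (2.2), $F\le F|_{x_i=0}$ for $x_i>0$, and $F\ge F|_{x_i=0}$ for $x_i<0$. Since $\mu_i\le L$,
$$E[(1+X_{i+})F]\le C_LE[F;X_i\le0].$$
Moreover, $\gamma_l$ increases in $s$, so $E[\gamma_l]\le CE[(S/m)^{1/2}\gamma_l]\le CE[U\gamma_l]$. Therefore
$$E[W_j\gamma_l]\le C_LE[U\gamma_l]\le C_LE[U\gamma_l;X_1\le0].$$
For $x_1\le0$ we have $\gamma_1\ge r(0)\langle1/\eta\rangle\ge cU$. This proves (4.9).

**[2] The first two terms of (4.7).** We have
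$$M_{11}-M_{11}^I\le2E[\delta_1(\delta_1-\delta_1^I)]+2\mu_1E|\delta_1-\delta_1^I| .$$
Both problems have $\eta_*=1$, so the last expectation tends to zero. By Lemma 4.4, (2.8) and (4.8),
$$M_{11}-M_{11}^I\le Ce^{-L}N/m+o(1)\mu_1 .$$
On the other hand, Lemma 3.1 and Proposition 3.1 give $\rho_m\sum_{l\notin I}M_{1l}\ge c_1N/m$, where $c_1>0$ does not depend on $L$. We now fix $L$ so large that $Ce^{-L}\le c_1/2$.

**[3] The last term of (4.7).** This term is absent if $n=0$. For $n\ge1$ and $j\in I\setminus\{1\}$, Lemma 4.4, (2.8) and $U^I\le U$ give
$$|M_{1j}-M_{1j}^I|\le\frac{C_L}m\sum_{l\notin I}E[W_j|X_l|\langle r_l\rangle].$$
The contribution of $X_l<0$ is controlled by (4.8). For $x_l>0$ we distinguish two cases.

If $n=1$, the Cauchy–Schwarz inequality and (2.7) give
$$x_l\langle r_l\rangle\le(x_l^2p_l\gamma_l)^{1/2}\le(m+k)^{1/2}\gamma_l .$$
If $n\ge2$, we use $yr(y)\le ar(y)+Ca^{-4}$, which is valid for $y,a>0$. With $a=(m/n)^{1/2}$, it gives
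$$x_l\langle r_l\rangle\le(m/n)^{1/2}\gamma_l+CU(n/m)^2 .$$

In either case, (4.8), (4.9) and $k\le Km$ yield
$$\rho_m\sum_{j\in I,\,j\ne1}|M_{1j}-M^I_{1j}|\le C_L\Big\{\Big(\frac nm\Big)^{1/2}\frac Nm+\frac nm\cdot\frac{n(n-1)}{m^2}\Big\}.$$

**[4] Conclusion.** Since $n/m\to0$, steps [2] and [3] show that eventually
$$V\le V^I+o(1)\{\mu_1+n(n-1)/m^2\}.$$
Lemma 4.3 applies to $V^I$, so $V\le0$ eventually. This contradiction proves Proposition 4.1. ■

## 5 Concluding Remarks

With a common unknown variance, minimaxity of the generalized Bayes estimator requires strictly more than (SC2). Every off-diagonal element of $AA^t$ must be negative by the margin in (NC). This is necessary for every $m$, and for $m\ge m_0$ it is the exact criterion in all dimensions. The coordinatewise estimator of Kubokawa and Strawderman (2011), which ignores the information about $\sigma$ in the other observations, is minimax for a strictly larger class of matrices.

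Two questions remain open.

(1) Is (NC) sufficient for every $m\ge1$? Our proof of Proposition 4.1 is by contradiction and gives no numerical value for $m_0$.

(2) A prior $\sigma^{-a}\,\mathrm d\mu\,\mathrm d\sigma^2/\sigma^2$ with $a>0$ counteracts the inflation of the posterior variance. For which $a$, depending on $k$ and $m$, is (SC2) sufficient for minimaxity of the resulting estimator?

## A Properties of the Posterior Distribution

Since $\Phi$ is log-concave, the function $\Lambda=-\log w$ satisfies $\Lambda''\ge(m+1)/\eta^2$. The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}_w(f)\le\langle(f')^2/\Lambda''\rangle$ for a density $w=e^{-\Lambda}$ on an interval with $\Lambda''>0$. Thus
$$\operatorname{Var}_w(f)\le\langle(\eta f')^2\rangle/(m+1). \tag{A.1}$$

**Proof of Lemma 2.1.** Put $b_p=\langle(U\eta)^p\rangle$. By (2.1), $-y_-^2-y_-\le yr(y)\le1-y_-^2$. Also $\sum_lx_{l-}\le(km)^{1/2}U$. For $p>-m-2$, (2.6) with $\psi=\eta^p$ therefore gives
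$$mb_{p+2}\le(m+2+p+k)b_p,\qquad (m+2+p)b_p\le m(b_{p+2}+K^{1/2}b_{p+1}).$$
Since $K^{1/2}b_{p+1}\le b_p/4+Kb_{p+2}$, the second inequality yields $b_p\le4(1+K)b_{p+2}$ for $p\ge-2-m/2$.

Starting from $b_0=1$, we obtain the upper bounds for even integers $p$. Jensen's inequality gives them for the other $p$. The lower bounds follow from $b_pb_{-p}\ge1$. ■

**Proof of Lemma 3.4.** (1) For fixed $\eta$, the variables $X_lr(\eta X_l)$ are independent and have uniformly bounded variances. Hence, in probability,
$$-\frac{\Lambda'(\eta)}m=\frac{m+1}{m\eta}-\frac{S\eta}m+\frac1m\sum_lX_lr(\eta X_l)\ \to\ H(\eta)=\frac1\eta-\eta-\eta\int d_\eta\,\mathrm d\nu .$$
The function $-\eta d_\eta(t)=E_t[Yr(\eta Y)]$ is nonincreasing in $\eta$. By (2.1), it lies between $-1-\eta$ and $1/\eta$. So $H$ is continuous and strictly decreasing from $+\infty$ to $-\infty$, and its zero is the unique root $\eta_*$ of (3.5).

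Fix $0<\varepsilon<\eta_*/2$. With probability tending to one, $\Lambda'(\eta_*+\varepsilon)\ge c_\varepsilon m$ and $\Lambda'(\eta_*-\varepsilon)\le-c_\varepsilon m$. Convexity of $\Lambda$ then gives $w(\eta+\varepsilon)\le e^{-c_\varepsilon\varepsilon m}w(\eta)$ for $\eta\ge\eta_*+\varepsilon$, and similarly on the left. Thus the $w$-mass of $\{|\eta-\eta_*|>2\varepsilon\}$ tends to zero in probability.

Lemma 2.1 and the moment bounds for $U$ and $1/U$ supply uniform integrability. This proves the assertion for regular $f$. By (2.2), $\max_i|\gamma_i-g(\eta_*,X_i)|\le\langle|1/\eta-1/\eta_*|\rangle$, which tends to zero in the same way.

(2) Here $\nu=0$, so $\eta_*=1$. Put $\Gamma=\sum_l\eta x_lr_l$. By (2.6),
$$\operatorname{Cov}_w(s\eta^2-\Gamma,\psi)=\langle\eta\psi'\rangle .$$
We have $|\eta\Gamma'|\le C(k+\eta^2\sum_lx_{l-}^2)$. Hence (A.1) gives $\operatorname{Var}_w(\Gamma)=O_P(k^2/m)$ and $\operatorname{Var}_w(\psi)=O_P(1/m)$. It follows that $\operatorname{Cov}_w(\Gamma,\psi)=O_P(k/m)$, and so
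$$m\operatorname{Cov}_w(\eta^2,\psi)-\psi'(1)\to0\quad\text{in probability}.$$
By (A.1) and part (1), $m\operatorname{Var}_w(f-f'(1)\eta^2/2)\to0$ in probability. These two limits give the assertion in probability. Finally, (A.1) bounds $m\operatorname{Cov}_w(f,\psi)$ in every $L^p$ for large $m$, so the convergence holds in every $L^p$.

Replacing one $X_l$ by $\zeta X_l$ affects neither $H$ nor any of the moment bounds. ■

**Proof of Lemma 4.4.** The argument is a one-sided version of the covariance inequality of Menz and Otto (2013). Let $\Pi(\eta)=\prod_{l\notin I}\Phi(\eta x_l)$, and put
$$J(v)=-\operatorname{Cov}_{w^I}(g_i,1\{\eta>v\}).$$
By (2.2), both $-g_i$ and $g_i+(\Lambda^I)'/(m+1)$ are nondecreasing, so each has nonnegative covariance with $1\{\eta>v\}$. Also $\operatorname{Cov}_{w^I}((\Lambda^I)',1\{\eta>v\})=w^I(v)$. Hence
$$0\le J(v)\le w^I(v)/(m+1).$$
Since $w=\Pi w^I/\langle\Pi\rangle^I$ and $\Pi'=\Pi\sum_{l\notin I}x_lr_l$,
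$$\delta_i-\delta_i^I=\frac{\operatorname{Cov}_{w^I}(g_i,\Pi)}{\langle\Pi\rangle^I}=-\sum_{l\notin I}x_l\int_0^\infty r(vx_l)\,\frac{\Pi(v)J(v)}{\langle\Pi\rangle^I}\,\mathrm dv .$$
The $l$-th integral lies between $0$ and $\langle r_l\rangle/(m+1)$, which proves the lemma. ■
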